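# Maximum Entropy Classification Is Universal For Coordinatewise Regularisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the PAC-Bayes analysis of maximum entropy classification can match every regulariser that depends only on the absolute values of the weights. When the inputs are bounded in a norm of the same kind, one fixed prior attains the minimax sample complexity of all such problems, up to logarithmic factors and a constant factor in the margin. For arbitrary bounded inputs, one parameter-free convex optimisation attains all the corresponding Rademacher bounds in the same sense. A prior adapted to the regulariser removes the dimension entirely, at a quadratic price that we prove to be necessary. Our main tool is a sampling theorem, which also proves a conjecture of Andoni, Błasiok and Filtser.

## 1 INTRODUCTION

Shawe-Taylor and Hardoon (2009) bounded the error of a linear classifier in terms of the entropy of its weights. They applied the PAC-Bayes theorem to a vote of $T$ sampled features, a device related to those of Schapire et al. (1998) and Langford et al. (2001). They left open whether entropy is preferable to the 2-norm or the 1-norm as a regulariser, and suspected that their weak results with kernels came from a poor representation. This raises a general question. Given a regulariser, is there a representation in which maximum entropy does as well?

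Some restriction is needed. PAC-Bayes bounds fail for thresholds (Livni & Moran, 2020). For the trace norm the sample complexity is logarithmic in the dimension (Aaronson, 2007), yet communicating an approximate inner product takes polynomially many bits (Regev & Klartag, 2011).

We give a positive answer for all regularisers that are unchanged when the signs of the weights are changed. These include the $p$-norms, the elastic net, sorted and $k$-support norms, group norms and the penalties of multiple kernel learning. Write $N$ for the number of features, $\gamma$ for the margin, and $d$ for the fat-shattering dimension at a constant fraction of $\gamma$. Every algorithm needs order $d$ examples at that smaller margin. For inputs bounded in any sign-invariant norm, we prove the following.

- One prior, depending only on $N$, gives a divergence of $O(d\ln(2N/\gamma))$ for all these regularisers at once (Theorem 2.8).
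- A prior depending on the regulariser and the input norm gives $O(d^2+d\ln(1/\gamma))$, whatever the dimension (Theorem 2.9). The square cannot be improved (Theorem 4.1).

We also show that a small change to the optimisation of Shawe-Taylor and Hardoon matches, in polynomial time, the Rademacher bound of every such regulariser (Theorem 3.1). On Cholesky features it recovers the margin bound of the Support Vector Machine up to logarithms.

The closest earlier work is that of Andoni et al. (2023). They consider norms invariant under both sign changes and permutations that do not contain $\ell_\infty^k$, and approximate inner products using $k^{O(\log\log k)}\log^2N$ coordinates. They conjecture that $k^{O(1)}$ coordinates suffice. Corollary 2.7 proves this without permutation invariance. Feldman and Xiao (2015) relate such one-way protocols to priors over classifiers.

On the algorithmic side, Levy and Duchi (2019) show that diagonal rescaling is optimal for quadratically convex sets. Coordinatewise online learners (Kempka et al., 2019), combined with Khintchine's inequality, give the Rademacher complexity of any sign-invariant class multiplied by a logarithm. That logarithm is lost from the margin, which can cost an unbounded factor in sample size, as Section 3 illustrates. We lose only a constant from the margin.

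The results are worst case guarantees with large constants, and we report no experiments. Section 2 develops the bounds and Section 3 turns one of them into an algorithm. Section 4 proves the lower bounds.

## 2 ERROR ANALYSIS

Training examples $(x_i,y_i)$, $1\le i\le m$, are drawn independently from a distribution $\mathcal D$ on $X\times\{-1,+1\}$, where $X\subseteq\mathbb R^N$. We call $X$ *normalised* if $\sup_{x\in X}|x_j|=1$ for every $j$.

A set is *sign-invariant* if it is closed under sign changes of the coordinates. It is *solid* if with each member $w$ it contains the box
$$[w]=\{u:|u_j|\le|w_j|\text{ for all }j\}.$$
Convex sign-invariant sets are solid, and both properties survive rescaling of the features.

For a set $W$ of weight vectors and independent uniform signs $\varepsilon_i$, define
$$R_n(W,X)=\sup_{x_1,\dots,x_n\in X}\mathbb E\sup_{w\in W}\frac1n\sum_{i=1}^n\varepsilon_i\langle w,x_i\rangle .$$
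Points $x_1,\dots,x_d$ are *$\alpha$-shattered* by $W$ if for all labels $y_i$ some $w\in W$ has $y_i\langle w,x_i\rangle\ge\alpha$ for every $i$. Let $\dim_\alpha(W,X)$ be the largest such $d$, or 1 if there is none. Up to constants, this is the minimax sample complexity of learning to constant accuracy from distributions that $W$ separates with margin $\alpha$ (Alon et al., 2021).

We put $0/0=0$ and $c=1/2500$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Our starting point is the PAC-Bayes theorem. Here $e_Q$ and $\hat e_Q$ are the true and empirical losses averaged over $Q$.

**Theorem 2.1 (Langford, 2005)** *Fix a $\{0,1\}$-valued loss and a prior $P$. With probability at least $1-\delta$, every posterior $Q$ satisfies*
$$\mathrm{KL}(\hat e_Q\|e_Q)\le A:=\frac{\mathrm{KL}(Q\|P)+\ln((m+1)/\delta)}m .$$

Since $\mathrm{KL}(a\|b)\ge(b-a)^2/(2b)$ for $a\le b$, this implies $e_Q\le2\hat e_Q+2A$.

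A *representation* is a prior $P$ over features $h:X\to[-\frac12,\frac12]$. A posterior $Q$ defines the classifier $f_Q(x)=\operatorname{sgn}\mathbb E_Qh(x)$, whose error probability we write $\mathrm{err}(f_Q)$. It also defines the *penalised margin*
$$\rho_Q(x,y)=\mathbb E_{h\sim Q}\big[yh(x)-h(x)^2\big].$$
This is a quadratic version of the criterion of confidence-rated boosting (Schapire & Singer, 1999). A feature that is small on an example contributes little noise there. The random thresholds of Shawe-Taylor and Hardoon lose this information by turning every feature into a sign.

**Proposition 2.2** *With probability at least $1-\delta$, for all $Q$ and all $\tau\ge1$,*
$$\mathrm{err}(f_Q)\le\frac{78}m\Big[J(Q,\tau)+\ln\frac{m+1}\delta\Big],$$
*where*
$$J(Q,\tau)=\sum_{i=1}^m\big(1-\tau\rho_Q(x_i,y_i)\big)_++\tau\ln(em)\big(1+\mathrm{KL}(Q\|P)\big).$$

**Proof** Give a tuple $(h_1,\dots,h_T)$ loss 1 when $y\sum_th_t(x)<1$, and loss 0 otherwise. For each $T\ge1$, apply Theorem 2.1 with prior $P^T$ and confidence $2^{-T}\delta$. We use the posterior $Q^T$ with $T=\lceil2\tau\ln(em)\rceil\le3\tau\ln(em)$.

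Feige (2006) proved that a sum of independent nonnegative variables, each of mean at most 1, is less than its mean plus 1 with probability at least $1/13$. Apply this to $\frac12+yh_t(x)$. Whenever $y\,\mathbb E_Qh(x)\le0$, the loss is incurred with probability at least $1/13$. Hence $\mathrm{err}(f_Q)\le13e_{Q^T}$.

For $|u|\le\frac12$ we have $e^{-u}\le1-u+u^2$. By Markov's inequality, the loss on a training example has probability at most $e^{1-T\rho_Q}$. This is at most $1/m$ if $\tau\rho_Q\ge\frac12$. Otherwise the probability is at most $1\le2(1-\tau\rho_Q)_+$. Therefore
$$m(\hat e_{Q^T}+A)\le2\sum_i\big(1-\tau\rho_Q(x_i,y_i)\big)_++1+T\big(1+\mathrm{KL}(Q\|P)\big)+\ln\frac{m+1}\delta .$$
The right side is at most three times the bracket in the statement, and $13\cdot2\cdot3=78$. ∎

We call a minimiser of $J$ a *maximum entropy classifier*. To bound its error it suffices to exhibit one good posterior. We will construct posteriors using the following principle, which is the minimax theorem on finite subsets of $X$ followed by compactness.

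**(M)** Let $F(p,x)$ be continuous and convex in $p$ on a compact convex set $\Delta$. Suppose that for each finitely supported distribution $\mu$ on $X$, some $p\in\Delta$ has $\mathbb E_\mu F(p,x)\le t$. Then some $p\in\Delta$ has $F(p,x)\le t$ for all $x\in X$.

### 2.1 MATCHING RADEMACHER BOUNDS

Shawe-Taylor and Hardoon sample feature $j$ at a rate proportional to $|w_j|$. We let the rate $p_j$ depend on the geometry, in the spirit of the change of density arguments of Maurey (1974).

**Proposition 2.3** *Let $W$ be sign-invariant with $R_n(W,X)\le\gamma/6$, and let $w\in W$. Put $v_j=|w_jx_j|/\gamma$. There are $p_j\ge0$ with $\sum_jp_j\le n/4$ such that*
$$\sum_j\frac{v_j^2}{p_j+v_j}\le\frac14\qquad\text{for all }x\in X .$$

**Proof** We use (M). Given $\mu$, draw $x_1,\dots,x_n$ independently from it and set
$$v_{ij}=|w_jx_{ij}|/\gamma,\qquad r_j=\Big(\sum_{i\le n}v_{ij}^2\Big)^{1/2},\qquad s_j=\Big(\sum_{i<n}v_{ij}^2\Big)^{1/2}.$$
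Khintchine's inequality states that $\|a\|_2\le\sqrt2\,\mathbb E|\sum_i\varepsilon_ia_i|$ (Szarek, 1976). Since $W$ contains all sign changes of $w$,
$$\sum_jr_j\le\frac{\sqrt2}\gamma\,\mathbb E_\varepsilon\sum_j|w_j|\Big|\sum_i\varepsilon_ix_{ij}\Big|\le\frac{\sqrt2\,nR_n(W,X)}\gamma\le\frac n4 .$$
Take $p_j=\mathbb Es_j$. As $s_j$ is independent of $x_n$, Jensen's inequality and exchangeability give
$$\mathbb E\frac{v_{nj}^2}{p_j+v_{nj}}\le\mathbb E\frac{v_{nj}^2}{s_j+v_{nj}}\le\mathbb E\frac{v_{nj}^2}{r_j}=\frac{\mathbb Er_j}n .$$
Summing over $j$ completes the proof. ∎

Let $\operatorname{clip}$ denote projection onto $[-\frac12,\frac12]$. Let $\mathcal H$ consist of the zero function and the rescaled features
$$x\mapsto\operatorname{clip}(\pm2^kx_j),\qquad1\le j\le N,\quad k\in\mathbb Z,\quad\frac1{4m}\le2^k\le2N.\tag{1}$$
Its size is $M=O(N\ln(2mN))$.

**Theorem 2.4** *Let $X$ be normalised, and let $W$ be sign-invariant with $R_n(W,X)\le\gamma/6$ for some $n\le m$. For every $w\in W$ there is a distribution $Q$ on $\mathcal H$ such that, for all $x\in X$ and $y=\pm1$,*
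$$n\rho_Q(x,y)\ge\frac{y\langle w,x\rangle}\gamma-\frac34 .$$

**Proof** Take $p$ from Proposition 2.3 and put $p_j'=p_j+1/(4N)$. For each $j$ with $w_j\ne0$, choose $\lambda_j\in[p_j',2p_j')$ so that $a_j=w_j/(\gamma\lambda_j)$ is a signed power of two. Then $\sum_j\lambda_j\le n$.

We check that $|a_j|\le2N$. Let $u=|w_j|/\gamma=\sup_xv_j$. If $u\le\frac12$, the claim follows from $\lambda_j\ge1/(4N)$. Otherwise $u^2/(p_j+u)\le\frac14$ gives $p_j\ge u$, so $|a_j|\le1$.

Considering $s\le-\frac12$, $|s|\le\frac12$ and $s\ge\frac12$ separately shows that
$$\operatorname{clip}(s)-\operatorname{clip}(s)^2\ge s-\frac{2s^2}{1+|s|}.$$
Put $h_j(x)=\operatorname{clip}(a_jx_j)$ and take $s=ya_jx_j$ to obtain
$$\sum_j\lambda_j(yh_j-h_j^2)\ge\frac{y\langle w,x\rangle}\gamma-2\sum_j\frac{v_j^2}{\lambda_j+v_j}\ge\frac{y\langle w,x\rangle}\gamma-\frac12 .$$
Replace $h_j$ by zero whenever $|a_j|<1/(4m)$. This lowers the left side by at most $n/(4m)\le\frac14$. Now let $Q$ give mass $\lambda_j/n$ to $h_j$ and the remaining mass to zero. ∎

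### 2.2 MATCHING THE MINIMAX RATE

Rademacher bounds can be far from optimal. In the plane, for instance, they ask for order $1/\gamma^2$ examples. We now replace them by the fat-shattering dimension, without losing a logarithm. The next proposition takes the place of Khintchine's inequality. Its final step passes from most labellings to all labellings of a subset, in the manner of Elton (1983).

**Proposition 2.5** *Let $X$ be solid and $d=\dim_\alpha([w],X)$. For $x_1,\dots,x_n\in X$ put $v_{ij}=|w_jx_{ij}|/\alpha$ and $r_j=(\sum_iv_{ij}^2)^{1/2}$. Then*
$$\sum_j\min(r_j,1)\le30n+1550d .$$

**Proof** Discard the coordinates with $r_j=0$. Put
$$\theta_j=\min(1,1/r_j),\qquad c_{ij}=\theta_jv_{ij}^2/r_j,$$
so that $\sum_ic_{ij}=\min(r_j,1)\le1$. For each $i$, cut the coordinates greedily into disjoint groups on which $\sum_jc_{ij}\in[30,31]$, leaving a remainder of weight less than 30. Let $G$ be the total number of groups. The sum to be bounded is at most $30n+31G$, so it suffices to show that $G\le50d$.

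*Each group gives a point.* For a group $g$ cut from $x_i$, let $c_g$ be its weight. Put $v_{gj}=v_{ij}$ for $j\in g$, and $v_{gj}=0$ otherwise. Then $\sum_gv_{gj}^2\le r_j^2$. Draw independent uniform signs $\sigma_{gj}$. Let $z_g$ have coordinates $\sigma_{gj}|x_{ij}|$ on $g$ and zero elsewhere. By solidity, $z_g\in X$.

*Random labels are mostly realised.* Draw independent uniform labels $\varepsilon_g$, and put $\eta_{gj}=\varepsilon_g\sigma_{gj}$. Define $u\in[w]$ by
$$u_j=\theta_j|w_j|\sin S_j,\qquad S_j=\sum_g\eta_{gj}v_{gj}/r_j .$$
Then
$$\varepsilon_g\langle u,z_g\rangle/\alpha=\sum_j\theta_jv_{gj}\eta_{gj}\sin S_j ,\tag{2}$$
and the terms of this sum are independent. Using $\sin t\ge0.8t$ and $\cos t\ge1-t^2/2$ on $[0,1]$, we have
$$\mathbb E[\eta_{gj}\sin S_j]=\sin\frac{v_{gj}}{r_j}\prod_{g'\ne g}\cos\frac{v_{g'j}}{r_j}\ge0.4\,\frac{v_{gj}}{r_j}.$$
So (2) has mean at least $0.4c_g$ and variance at most $\sum_j\theta_j^2v_{gj}^2\le c_g$.

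Say that $g$ *fails* if (2) is less than 1. By Chebyshev's inequality this has probability at most $c_g/(0.4c_g-1)^2\le30/121<1/4$. Fix the signs $\sigma$ so that the expected number of failures over $\varepsilon$ is at most $G/4$.

*Many points are shattered.* Let $I$ be a uniformly random subset of the groups. By Jensen's inequality, the probability over $I$ and $\varepsilon$ that no member of $I$ fails is at least $2^{-G/4}$.

Suppose that $G>50d$. For fixed $I$, the labellings of $(z_g)_{g\in I}$ that $[w]$ realises with margin $\alpha$ form a family of VC dimension at most $d$. By Sauer's lemma there are at most $(eG/d)^d\le e^{0.1G}$ of them. The same probability is therefore at most
$$e^{0.1G}\,\mathbb E2^{-|I|}=e^{0.1G}(3/4)^G.$$
This is a contradiction, since $\ln(4/3)-\frac14\ln2>0.11$. ∎

For $p\in[0,1]^N$, let $w^p$ be the random vector whose coordinates are independently $w_j/p_j$ with probability $p_j$, and zero otherwise. With $v_j=|w_jx_j|/\alpha$, define
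$$F(p;w,x)=\sum_j\frac{(1-p_j)v_j^2}{p_j+v_j}.$$
Each term is continuous, increasing in $v_j$, and decreasing and convex in $p_j$.

A coordinate with $v_j>p_j$ contributes an expected absolute error of at most $2\alpha(1-p_j)v_j$ to $\langle w^p,x\rangle$. Every other coordinate contributes an error of mean zero and variance $\alpha^2(1-p_j)v_j^2/p_j$. Consequently
$$\mathbb E|\langle w^p-w,x\rangle|\le\alpha\big(4F+\sqrt{2F}\big).\tag{3}$$

**Theorem 2.6** *Let $X$ be solid, $d=\dim_\alpha([w],X)$ and $C_0=14000$. There is $p\in[0,1]^N$ with $\sum_jp_j\le C_0d$ such that $F(p;w,x)\le50$ for all $x\in X$. In particular, $\mathbb E|\langle w^p-w,x\rangle|\le210\alpha$ for all $x\in X$.*

**Proof** Call $j$ *large* if $v_j\ge1$ for some $x\in X$. Restricting each such $x$ to its coordinate $j$ gives points shattered by $[w]$. So there are at most $d$ large coordinates.

We use (M). Given $\mu$, draw $n=400d$ independent points. Define $r_j,\theta_j,c_{ij}$ as in Proposition 2.5, and let $s_j=(\sum_{i<n}v_{ij}^2)^{1/2}$. Put $p_j=1$ if $j$ is large, and $p_j=\mathbb E\min(s_j,1)$ otherwise. By Proposition 2.5, $\sum_jp_j\le d+13550d$.

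Large coordinates contribute nothing to $F$. For any other $j$, the event $s_j<1$ implies $r_j<\sqrt2$, and hence $\theta_j\ge1/\sqrt2$. Jensen's inequality gives
$$\mathbb E\frac{(1-p_j)v_{nj}^2}{p_j+v_{nj}}\le\mathbb E\frac{(1-s_j)_+v_{nj}^2}{s_j+v_{nj}}\le\sqrt2\,\mathbb Ec_{nj}=\frac{\sqrt2}n\mathbb E\min(r_j,1).$$
The sum over $j$ is at most $\sqrt2\cdot13550/400<50$. The last claim follows from (3). ∎

We can now prove Conjecture 9 of Andoni et al. (2023).

**Corollary 2.7** *Suppose that $\ell_\infty^k$ does not embed with distortion $1/\epsilon$ into a sign-invariant norm on $\mathbb R^N$, where $\epsilon\le1$. For each $w$ in the unit ball there is a random vector $\tilde w$ with $O(\min(k/\epsilon^2,k^3))$ nonzero coordinates such that, for each $x$ in the dual unit ball, $|\langle\tilde w-w,x\rangle|=O(\epsilon)$ with probability at least $2/3$.*

**Proof** The dual ball $X$ is solid. Let $x_1,\dots,x_d\in X$ be $2\epsilon$-shattered by $[w]$. Put $u_{ij}=|w_jx_{ij}|$, so that $\sum_ju_{ij}\le1$. Choose $I\subseteq\{1,\dots,d\}$ to maximise $\sum_ja_j-\epsilon|I|$, where $a_j=\max_{i\in I}u_{ij}$, or zero if $I$ is empty.

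Removing $i$ from $I$ does not help. So $u_{ij}$ sums to at least $\epsilon$ over the set $A_i$ of coordinates at which $i$ is the unique maximiser. The restrictions of $w$ to the disjoint sets $A_i$ thus have norm at least $\epsilon$, and their combinations with coefficients in $[-1,1]$ have norm at most 1. They span a copy of $\ell_\infty^{|I|}$ with distortion $1/\epsilon$. Hence $\sum_ja_j\le|I|<k$.

Adding $i$ to $I$ does not help either, so $\sum_j(u_{ij}-a_j)_+\le\epsilon$ for every $i$. Averaging the shattering condition over all labels, and splitting $u_{ij}$ at the level $a_j$, gives
$$2\epsilon d\le\sum_j\Big(\sum_iu_{ij}^2\Big)^{1/2}\le\epsilon d+\sum_j\Big(a_j\sum_iu_{ij}\Big)^{1/2}\le\epsilon d+\sqrt{kd}.$$
Thus $\dim_{2\epsilon}([w],X)\le k/\epsilon^2$. Take $w^p$ from Theorem 2.6, and replace it by zero if it has more than $6C_0k/\epsilon^2$ nonzero coordinates. Two applications of Markov's inequality give the first bound.

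If $N<k$, we may instead take $\tilde w=w$. Otherwise $k$ coordinate vectors span a copy of $\ell_\infty^k$ with distortion at most $k$. Then $1/\epsilon<k$, which gives the second bound. ∎

We return to generalisation. Say that a prior $P$ over $\pm1$-valued classifiers *covers $w$ at margin $\gamma$ with cost $b$* if some $Q$ has $\mathrm{KL}(Q\|P)\le b$ and
$$Q\{g:g(x)=y\}\ge\tfrac34\quad\text{whenever }x\in X\text{ and }y\langle w,x\rangle\ge\gamma .$$
The features $g/4$ then have $\rho_Q\ge1/16$ on these examples, and $\rho_Q\ge-5/16$ on all others. Take $\tau=16$ in Proposition 2.2. With probability at least $1-\delta$, the maximum entropy classifier has error
$$O\Big(\frac{\#\{i:y_i\langle w,x_i\rangle<\gamma\}+(b+1)\ln(em)+\ln(1/\delta)}m\Big).\tag{4}$$

**Theorem 2.8** *For each $N$ there is a prior $P_N$ with the following property. Let $X\subseteq\mathbb R^N$ be solid and normalised, let $|\langle w,x\rangle|\le1$ on $X$, and let $0<\gamma\le1$. Then $P_N$ covers $w$ at margin $\gamma$ with cost*
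$$O\big(\dim_{c\gamma}([w],X)\ln(2N/\gamma)\big).$$

**Proof** Let $P_N$ be the law of $\operatorname{sgn}\langle z,\cdot\rangle$, where the $z_j$ are independent integers with
$$P(z_j=0)=\frac N{N+1},\qquad P(z_j=t)=P(z_j=-t)=\frac1{2(N+1)t(t+1)}\quad(t\ge1).$$
Put $\alpha=c\gamma$ and take $p$ from Theorem 2.6. Raise every $p_j$ to at least $1/N$, which only decreases $F$. Let $z$ be $Nw^p/\alpha$ rounded to the nearest integer vector, and let $Q$ be the law of $\operatorname{sgn}\langle z,\cdot\rangle$.

On $X$, the quantity $(\alpha/N)\langle z,x\rangle$ differs from $\langle w^p,x\rangle$ by less than $\alpha$. An example of margin $\gamma$ is therefore misclassified with probability at most $210\alpha/(\gamma-\alpha)<\frac14$.

The assumptions imply $|w_j|\le1$, so $|z_j|\le N^2/\alpha+1$. Hence
$$\mathrm{KL}(Q\|P_N)\le\mathbb E\ln\frac1{P(z)}\le1+O\big(\ln(2N/\gamma)\big)\sum_jp_j .\qquad∎$$

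Every solid $W$ containing $w$ has $\dim_{c\gamma}([w],X)\le\dim_{c\gamma}(W,X)$. So the classifier built from $P_N$ comes within logarithmic factors of the best algorithm designed for $W$ at margin $c\gamma$, without being told $W$.

### 2.3 REMOVING THE DIMENSION

The factor $\ln N$ pays for naming the sampled coordinates. We avoid it by also applying Theorem 2.6 with the roles of weights and inputs exchanged. The input then selects a short list of coordinates, and a hash identifies a coordinate within that list. Sampling both vectors with shared random numbers is known as coordinated sampling (see Daliri et al., 2024).

**Theorem 2.9** *Let $W$ and $X$ be solid with $|\langle w,x\rangle|\le1$ on $W\times X$, and let $0<\gamma\le1$. Put $d=\dim_{c\gamma}(W,X)$ and $d'=\dim_{c\gamma}(X,W)$. There is a prior that covers every $w\in W$ at margin $\gamma$ with cost*
$$O\big(d\ln(2dd'/\gamma)\big)=O\big(d^2+d\ln(1/\gamma)\big).$$

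**Proof** Put $\alpha=c\gamma$. Solidity gives $\sum_j|w_jx_j|\le1$. Theorem 2.6 supplies $p=p(w)$ and $q=q(x)$ with
$$\sum_jp_j\le C_0d,\qquad\sum_jq_j\le C_0d',\qquad F(p;w,x)\le50,\qquad F(q;w,x)\le50 .$$
For measurability, take the lexicographically least valid $q(x)$. Round each nonzero $p_j$ up to a power of two, and each nonzero $|w_j|$ down to a power of $1+\alpha$. Call the rounded vector $\bar w$. This does not increase $F$, and changes the inner product by at most $\alpha$.

*The estimator.* Let the $U_j$ be independent and uniform on $(0,1)$. Put $\pi_j=\min(p_j,q_j)$ and
$$Z=\sum_{j:U_j\le\pi_j}\bar w_jx_j/\pi_j .$$
Since $F(\pi;\bar w,x)\le100$, inequality (3) gives $\mathbb E|Z-\langle w,x\rangle|\le416\alpha$.

*The two lists.* Let $K=100(1+2C_0d)$. A *token* is a triple $t=(j,\omega,s)$, where $\omega$ is a signed power of $1+\alpha$ and $s\le1$ is a power of two. When $q_j>0$, its value at $x$ is $V_x(t)=\omega x_j/\min(s,q_j)$. Define
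$$A_w=\{(j,\bar w_j,p_j):U_j\le p_j,\ \bar w_j\ne0\},$$
$$B_x=\{t:U_j\le q_j,\ \ U_j\le s\le KU_j,\ \ \alpha/K\le|V_x(t)|\le K\}.$$
The list $B_x$ does not depend on $w$. Counting the possible $s$ and $\omega$ gives
$$\mathbb E|B_x|\le\beta:=2C_0d'(1+\log_2K)\big(1+\log_{1+\alpha}(K^2/\alpha)\big).$$

*The prior and posterior.* Let $H=\lceil100K\beta\rceil$, and let $\phi$ assign independent uniform values in $\{1,\dots,H\}$ to the tokens. For $E\subseteq\{1,\dots,H\}$ with $|E|\le K$, define
$$g_{U,\phi,E}(x)=\operatorname{sgn}\sum_{t\in B_x:\ \phi(t)\in E}V_x(t).$$
The prior draws $U$ and $\phi$ as described, and draws $E$ uniformly. The posterior draws $U$ and $\phi$ in the same way, and sets $E=\phi(A_w)$, or $E=\emptyset$ if $|A_w|>K$. Their divergence is at most $K\ln(H+1)=O(d\ln(2dd'/\gamma))$.

*Correctness.* Each of the following events has probability at most $1/100$:

1. $|A_w|>K$, by Markov's inequality.
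2. Some $j$ has $p_j>KU_j$, by a union bound.
3. Some term of $Z$ exceeds $K$ in absolute value, since the absolute values of the terms have expected sum at most 1.
4. $|A_w|\le K$ and a token of $A_w$ has the same hash as a different token of $B_x$, since $K\beta/H\le1/100$.

Outside these events, the sum defining $g$ runs over $A_w\cap B_x$. It equals $Z$ with at most $K$ terms omitted, each smaller than $\alpha/K$ in absolute value. An example of margin $\gamma$ is therefore misclassified with probability at most $0.04+416\alpha/(\gamma-\alpha)<\frac14$.

Finally, $d'<2^{d+1}$ by the argument of Assouad (1983). If $X$ shattered $2^{d+1}$ weight vectors, we could index them by $\{-1,1\}^{d+1}$ and choose inputs realising the $d+1$ coordinate labellings. These inputs would be shattered by $W$. ∎

For a fixed $p$-norm with $1<p<\infty$ and inputs in the dual ball, $d$ and $d'$ are polynomial in $1/\gamma$. In that case the cost exceeds $d$ only by a factor of order $\ln(2/\gamma)$.

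## 3 ALGORITHMICS

The priors of Theorems 2.8 and 2.9 are too large to optimise over directly, but the representation (1) is small. Let $P$ be uniform on $\mathcal H$. Write $\lambda_h=\tau Q(h)$, $B=\ln(em)$ and $G_{ih}=y_ih(x_i)-h(x_i)^2$. Minimising $J$ becomes
$$\begin{aligned}\min_{\lambda,\xi}\quad&B\sum_{h\in\mathcal H}\lambda_h\ln\frac{eM\lambda_h}{\|\lambda\|_1}+\sum_{i=1}^m\xi_i\\
\text{subject to:}\quad&\sum_h\lambda_hG_{ih}\ge1-\xi_i,\quad1\le i\le m,\\
&\lambda\ge0,\quad\xi\ge0,\quad\sum_h\lambda_h\ge1 .\end{aligned}\tag{5}$$
This is convex because $a\ln(a/b)$ is jointly convex. It has $M+m$ variables and no free parameters. Comparison with $Q=P$, $\tau=1$ shows that the optimum has $\|\lambda\|_1=O(m)$. Standard methods therefore solve it to any fixed additive accuracy in polynomial time.

For the dual, introduce multipliers $\alpha_i\in[0,1]$ and put
$$\Psi(\alpha)=\ln\Big(\frac1M\sum_h\exp\Big(\frac1B\sum_i\alpha_iG_{ih}\Big)\Big).$$
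The Lagrangian is minimised by $Q(h)\propto\exp(\sum_i\alpha_iG_{ih}/B)$, where it equals $\sum_i\alpha_i+\tau B(1-\Psi(\alpha))$. Minimising over $\tau\ge1$ leaves
$$\max_{\alpha\in[0,1]^m}\ \sum_i\alpha_i+B(1-\Psi(\alpha))\quad\text{subject to: }\Psi(\alpha)\le1 .$$

**Theorem 3.1** *Let $X$ be normalised, and let $Q=\lambda/\|\lambda\|_1$ for a solution $\lambda$ of (5). With probability at least $1-\delta$, the following holds simultaneously for every sign-invariant $W$, every $w\in W$, and all $\gamma>0$ and $n$ with $R_n(W,X)\le\gamma/6$:*
$$\mathrm{err}(f_Q)\le\frac{312}m\Big[\sum_{i=1}^m\Big(1-\frac{y_i\langle w,x_i\rangle}\gamma\Big)_++n\ln(em)\ln(eM)+\ln\frac{m+1}\delta\Big].$$

**Proof** The claim is trivial for $n>m$. Otherwise let $Q'$ be the distribution of Theorem 2.4. It has $\mathrm{KL}(Q'\|P)\le\ln M$ and
$$1-4n\rho_{Q'}(x,y)\le4\big(1-y\langle w,x\rangle/\gamma\big).$$
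The optimal value of (5) is at most $J(Q',4n)$, and Proposition 2.2 gives the result. ∎

For example, suppose that $\|w\|_p\le1$ with $1\le p<\infty$, and that the inputs lie in the dual ball. Hölder's inequality gives $R_n([w],X)\le n^{-1/\max(2,p)}$. The single optimisation (5) thus attains $n=\lceil(6/\gamma)^{\max(2,p)}\rceil$ for all $p$ at once.

To see why only a constant may be lost from the margin, let $B_p$ be the unit ball of $\ell_p^N$. Take $X=B_1$ and $W=B_2+(\gamma/12)B_\infty$. Theorem 3.1 applies with $n=\lceil144/\gamma^2\rceil$. However, $R_n(W,X)\ge\gamma/12$ for all $n\le N$. A bound requiring $R_n\le\gamma/\sqrt{\ln N}$ would need more than $N$ examples when $N$ is large.

### 3.1 CHOLESKY FEATURES

Consider a fixed pool of $N$ inputs that supports $\mathcal D$, and a kernel with $\kappa(x,x)\le1$. Factorise the kernel matrix of the pool as $R'R$, and represent each input by its column of $R$.

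**Corollary 3.2** *Delete the zero rows of $R$, normalise the others, and solve (5). With probability at least $1-\delta$, for all $0<\gamma\le1$ and all $f$ in the unit ball of the kernel's Hilbert space,*
$$\mathrm{err}(f_Q)=O\Big(\frac1m\sum_i\Big(1-\frac{y_if(x_i)}\gamma\Big)_++\frac{\ln(em)\ln(eM)}{\gamma^2m}+\frac{\ln(1/\delta)}m\Big).$$

**Proof** On the pool, these functions are given by the Euclidean unit ball acting on the columns of $R$. The ball is sign-invariant and has $R_n\le n^{-1/2}$. Normalising the rows turns it into a sign-invariant ellipsoid representing the same functions. Apply Theorem 3.1 with $n=\lceil36/\gamma^2\rceil$. ∎

The bound of Shawe-Taylor and Hardoon (2009, Corollary 2.6) does not have this property. Let the pool consist of $e_1,\dots,e_N$ followed by the two points $\pm N^{-1/2}\sum_je_j$, so that the Cholesky features are the usual coordinates. Let $\mathcal D$ be supported on the last two points, labelled by their signs. The Euclidean margin is 1.

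Every vector of unit 1-norm has margin at most $N^{-1/2}$. By data processing, the stochastic error $\hat e$ of their $T$-fold vote either exceeds $\frac12$ or satisfies $\mathrm{KL}(\hat e\|\frac12)\le T/N$. Their complexity term is at least $T\ln2/m$. Their bound is therefore at least 1, for all weights and all $T$, whenever $m\le N\ln2$. On the same features, Corollary 3.2 is nontrivial with $m$ polylogarithmic in $N$.

## 4 TIGHTNESS OF THE BOUNDS

We now show that the square in Theorem 2.9 is needed, for arbitrary priors and posteriors over classifiers. Like a separation of Feldman and Xiao (2015), the construction uses the fact that two points determine a line.

**Theorem 4.1** *For every sufficiently large $k$ there are solid sets $W$ and $X$, with $W$ convex and $|\langle w,x\rangle|\le1$ on $W\times X$, such that:*

1. *$\dim_\alpha(W,X)=O\big((k+\ln(1/\alpha))/\alpha^2\big)$ for all $0<\alpha\le1$.*
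2. *For every prior $P$ there is a distribution, separated by $W$ with margin 1, on which every $Q$ with stochastic error at most $\frac14$ has $\mathrm{KL}(Q\|P)=\Omega(k^2)$.*

**Proof** Let $L=2^k$ and let $q\ge2^{k^2}$ be prime. There is one block of $L$ coordinates for each $(i,u)\in\{1,\dots,k\}\times\mathbb F_q$. Let $X$ consist of the vectors that are supported on a single block and have entries in $[-1,1]$.

A *line* $\ell=(a,b)\in\mathbb F_q^2$ passes through the $k$ blocks $(i,a+bi)$. In each of them choose a coordinate $j(\ell,i)$, independently and uniformly over all $\ell$ and $i$. Let $w_\ell$ be the indicator vector of these $k$ coordinates, and let $W$ be the convex hull of the boxes $[w_\ell]$.

*The dimension.* Suppose that $n$ points are $\alpha$-shattered. They occupy at most $n$ blocks, and at most $n^2$ lines meet two or more occupied blocks. The sign changes of the vectors $w_\ell$ therefore produce at most
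$$n^22^k+2nL+1\le4n^22^k$$
distinct vectors of values on these points. The maximal inequality for a finite family of Rademacher sums gives $\alpha n\le\sqrt{2n\ln(4n^22^k)}$. This proves the first claim.

*The distributions.* Under $\mathcal D_\ell$, choose $i$ uniformly, fill block $(i,a+bi)$ with uniform signs, and put $y=x_{j(\ell,i)}$. Then $y\langle w_\ell,x\rangle=1$.

Given a classifier $g$, list in each block the coordinates whose correlation with $g$, under uniform signs on that block, is at least $\frac16$. By Bessel's inequality each list has at most 36 entries. If $g$ has error at most $\frac13$ under $\mathcal D_\ell$, its average correlation with the coordinates $j(\ell,i)$ is at least $\frac13$. At least $k/5$ of these coordinates are then listed. Whenever that many are listed, we say that the lists *serve* $\ell$.

A fixed system of lists serves different lines independently, each with probability at most $2^k(36/L)^{k/5}\le2^{-k^2/6}$. Put $t=6\cdot2^{-k^2/6}q^2$. By Chernoff's bound, the system serves $t$ or more lines with probability at most $2^{-t}$. There are at most $(L+1)^{36kq}\le2^{72k^2q}$ systems, and $t>72k^2q$ for large $k$. We may therefore fix the coordinates $j(\ell,i)$ so that no system serves $t$ lines.

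*The divergence.* Let $\Gamma_\ell$ be the set of classifiers with error at most $\frac13$ under $\mathcal D_\ell$. Averaging over lines shows that every prior has $P(\Gamma_\ell)\le6\cdot2^{-k^2/6}$ for some $\ell$. If $Q$ has stochastic error at most $\frac14$ under $\mathcal D_\ell$, then $Q(\Gamma_\ell)\ge\frac14$ by Markov's inequality. Hence
$$\mathrm{KL}(Q\|P)\ge Q(\Gamma_\ell)\ln\frac1{P(\Gamma_\ell)}-\ln2=\Omega(k^2).\qquad∎$$

A simpler version of the argument shows that the factor $\ln N$ in Theorem 2.8 is needed for a prior that ignores the regulariser. Take $k$ blocks of $N/k$ coordinates, and let $w$ select one coordinate in each. Then $\dim_\alpha([w],X)\le k$. Each classifier serves at most a fraction $2^k(36k/N)^{k/5}$ of the choices of $w$. Once $N/k$ exceeds an absolute constant, every prior therefore has cost $\Omega(k\ln(N/k))$ for some $w$.

## 5 CONCLUSIONS

In a suitable representation, maximum entropy classification matches the worst case guarantees of the 2-norm, the 1-norm and every other sign-invariant regulariser, up to logarithms and a constant factor in the margin. The reason is Theorem 2.6: a weight vector can be simulated by sampling, up to a constant, no more coordinates than the number of examples needed to learn it. The dimension can be removed from the bound altogether, and at constant margin the worst case price of doing so is exactly quadratic.

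For Rademacher bounds the construction is efficient. It needs only rescaled copies of the original features and a quadratic penalty in the margin. That guarantee uses just $\mathrm{KL}(Q\|P)\le\ln M$, and high entropy posteriors improve on it through Proposition 2.2.

We do not claim an efficient version of the minimax bound. One would in particular learn decision lists attribute-efficiently. It also remains open whether the constant lost in the margin can be brought arbitrarily close to 1.

## References

Aaronson, S. (2007). The learnability of quantum states. *Proceedings of the Royal Society A*, *463*.

Alon, N., Hanneke, S., Holzman, R., & Moran, S. (2021). A theory of PAC learnability of partial concept classes. In *Proceedings of FOCS*.

Andoni, A., Błasiok, J., & Filtser, A. (2023). Communication complexity of inner product in symmetric normed spaces. In *Proceedings of ITCS*. Numbering follows arXiv:2211.13473.

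Assouad, P. (1983). Densité et dimension. *Annales de l'Institut Fourier*, *33*.

Daliri, M., Freire, J., Musco, C., Santos, A., & Zhang, H. (2024). Sampling methods for inner product sketching. *Proceedings of the VLDB Endowment*, *17*.

Elton, J. (1983). Sign-embeddings of $\ell_1^n$. *Transactions of the American Mathematical Society*, *279*.

Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, *35*.

Feldman, V., & Xiao, D. (2015). Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, *44*.

Kempka, M., Kotłowski, W., & Warmuth, M. K. (2019). Adaptive scale-invariant online algorithms for learning linear models. In *Proceedings of ICML*.

Langford, J. (2005). Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research*, *6*.

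Langford, J., Seeger, M., & Megiddo, N. (2001). An improved predictive accuracy bound for averaging classifiers. In *Proceedings of ICML*.

Levy, D., & Duchi, J. C. (2019). Necessary and sufficient geometries for gradient methods. In *Proceedings of NeurIPS*.

Livni, R., & Moran, S. (2020). A limitation of the PAC-Bayes framework. In *Proceedings of NeurIPS*.

Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque*, *11*.

Regev, O., & Klartag, B. (2011). Quantum one-way communication can be exponentially stronger than classical communication. In *Proceedings of STOC*.

Schapire, R. E., Freund, Y., Bartlett, P., & Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, *26*.

Schapire, R. E., & Singer, Y. (1999). Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, *37*.

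Shawe-Taylor, J., & Hardoon, D. R. (2009). PAC-Bayes analysis of maximum entropy learning. In *Proceedings of AISTATS*.

Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica*, *58*.
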